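# The Price of Softness: Sharp Error Exponents for Private Hyper-Knowledge Distillation with Bounded Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated hyper-knowledge distillation (FedHKD), clients exchange class-wise means of representations and of soft predictions. We determine how accurate a global model such an exchange can produce when every message carries Gaussian privacy noise, the feature extractor is fixed, and predictions come from linear heads of at most unit norm at temperature $T$. Suppose that the classes are separated with margin $\gamma$ inside a sufficiently large ball, and fix the dimension and the privacy budget. Up to an arbitrarily small change in the exponent, the optimal worst-case error is $M^{-\alpha}$, where $M$ is an effective sample size and

$$\alpha=\tfrac{2}{\pi}\arccos\big(e^{-\gamma/T}\big).$$

The lower bound allows any number of rounds, as well as training with noisy gradients. The matching protocol needs one round and uses only mean soft predictions. For two classes of equal effective size, we also find the optimal exponent when the global model must be linear. It is strictly smaller in every dimension $d\ge3$, and a polynomial-time protocol attains its limit as $d\to\infty$.

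## 1 Introduction

Knowledge distillation transfers information through soft predictions, whose softness is set by a temperature (Hinton et al., 2015). Federated distillation often evaluates these predictions on public or synthetic data. FedHKD (Chen, Wang and Vikalo, 2023) needs neither. Its clients report *hyper-knowledge*: the mean representation and the mean soft prediction of each class. The server aggregates these means, and clients use them to regularize local training.

The analysis of FedHKD bounds gradient norms, and leaves open what classification error hyper-knowledge can support. Moreover, FedHKD adds noise only to the mean representations. Differential privacy for the whole exchange requires protecting the soft predictions and model updates too. Once this is done, how much can be gained from better aggregation, better local training or more rounds?

We answer this question for a fixed feature extractor and linear heads of bounded norm. Let $\alpha(x)=\frac2\pi\arccos(e^{-x})$. The following results hold up to an arbitrarily small change in the exponent, for a fixed privacy budget. The lower bounds assume that representations may range over a sufficiently large ball.

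- No interactive protocol built from Gaussian-noised hyper-knowledge and gradients has worst-case error below $M^{-\alpha(\gamma/T)}$. In fixed dimension, one round of mean soft predictions attains this rate (Theorem 1). The quantity $M$ is the *second smallest* effective sample size among the classes.
- For two classes of equal effective size and a linear global model, the optimal exponent is $\alpha\big(\frac{k}{2k-1}\cdot\frac\gamma T\big)$, where $k=\lceil d/2\rceil$ (Theorem 2).
- For two classes, a polynomial-time protocol returns a linear model with error $(M/d)^{-\alpha(\gamma/2T)}$, with a constant independent of $d$ (Theorem 3).

With hard predictions, the one-round protocol attains exponent one. The loss in the exponent is therefore caused by softness.

## 2 Related Work

### 2.1 Federated Learning with Knowledge Distillation

FedMD distills on public data (Li and Wang, 2019), and FedGen trains a generator (Zhu et al., 2021). Jeong et al. (2018) share label-wise mean predictions, FedProto shares mean representations (Tan et al., 2022), and FedHKD combines the two. Hoefler et al. (2026) release noisy class-wise first and second moments. Dubey and Huo (2026) prove matching rates for distillation from quantized logits, with a public probe set and without privacy. We know of no earlier lower bound on the classification error attainable from hyper-knowledge.

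### 2.2 Limits of Private Learning

Centralized private learners of large-margin classifiers reach error nearly inversely proportional to the sample size (Nguyen et al., 2020). Minimax theory for federated privacy (Cai et al., 2024; Auddy et al., 2026) allows general mechanisms, so it does not detect the effect of temperature. A sum of squared local sample sizes, which also governs our rates, appears in Cai et al. (2024).

The closest lower bound is due to Dagan and Feldman (2020). They use moment matching to show that large-margin learning under local privacy is hard in one round. Their bound covers arbitrary local randomizers. Ours covers a restricted family of messages, but holds under full interaction and identifies the exponent.

### 2.3 Analytic Continuation

Power laws for the continuation of bounded analytic functions follow from the classical two-constants theorem; see Trefethen (2020) and Grabovsky and Hovsepyan (2018). Polyanskiy et al. (2017) combine complex analysis with duality to obtain statistical exponents for population recovery. We use both ideas. We combine clients by the cut-and-paste method (Bar-Yossef et al., 2004; Jayram, 2009; Braverman et al., 2016). The step that connects these tools is Lemma 3, which shows that the likelihood of an entire adaptive transcript is a bounded holomorphic function of each record.

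## 3 Methodology

### 3.1 Problem Formulation

There are $m$ clients and $n\ge2$ classes. A fixed extractor produces representations in the ball $\mathcal B=\{h\in\mathbb R^d:\|h\|\le B\}$. Client $i$ holds $N_i^j$ records of class $j$. The counts are public and arbitrary. All records are independent, and those of class $j$ have law $P_j$.

Let $K_j$ be the convex hull of the support of $P_j$. An instance $(P_1,\dots,P_n)$ is *$\gamma$-separated* if these hulls are at pairwise distance at least $2\gamma$. The global error of a classifier $f$ is

$$\operatorname{err}(f)=\frac1n\sum_{j=1}^nP_j\big(f(h)\ne j\big).$$

### 3.2 Private Hyper-Knowledge Protocols

A head $(w_l,b_l)_{l\le n}$ is *admissible* if $\|w_l-w_{l'}\|\le1$ for all $l,l'$. Its biases are unrestricted. Its soft prediction is

$$q(h)_l=\frac{\exp((\langle w_l,h\rangle+b_l)/T)}{\sum_{l'}\exp((\langle w_{l'},h\rangle+b_{l'})/T)}.$$

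Some bound on the weights is needed for temperature to have meaning, since scaling the head and $T$ together leaves $q$ unchanged. The convergence proof of FedHKD also relies on a Lipschitz bound for soft predictions.

A *query* is one of the following functions of a record $(h,y)$, where $q$ comes from any admissible head and $\mathbf 1_y$ is the one-hot label:

$$h/B,\qquad q(h),\qquad (q(h)-\mathbf 1_y)\otimes(h/B,1).$$

The first two give hyper-knowledge. The third is the cross-entropy gradient, up to scaling.

**Definition 1.** A *protocol with budget $\rho$* produces finitely many messages

$$Y_r=\sum_{(h,y)\in I_r}\varphi_r(h,y)+\sigma_r\xi_r,$$

where the $\xi_r$ are independent standard Gaussian vectors and $I_r$ indexes some records of one client. The client, the set $I_r$, the query $\varphi_r$ and the level $\sigma_r$ may depend on earlier messages and public randomness. For every record and every transcript, the sum of $\sigma_r^{-2}$ over the messages that use the record is at most $\rho$. The output is a classifier computed from the transcript.

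This includes FedHKD with a fixed extractor and admissible heads, when all its statistics and gradient steps are noised. Its distillation term uses only aggregated hyper-knowledge and the current head, so it needs no further access to the data.

### 3.3 Aggregation and Effective Sample Size

Define the *effective size* of class $j$ by

$$M_j=\Big(\sum_{i=1}^m(N_i^j)^2\Big)^{1/2}.$$

Suppose each client reports a query summed over its class-$j$ records, with noise level $\sigma$. Our server weights the report of client $i$ by $N_i^j/M_j^2$. It obtains

$$\int\varphi\,d\hat P_j+\mathcal N(0,\sigma^2M_j^{-2}I).\tag{1}$$

Here $\hat P_j$ is the probability measure that gives each class-$j$ record of client $i$ the weight $N_i^j/M_j^2\le1/M_j$.

### 3.4 A One-Round Protocol

Rescale so that $T=1$. For a large parameter $\Lambda$, put $\kappa=\frac2\pi\log\Lambda$ and

$$F(x)=\Big(1+\cosh\big(\kappa\arccos e^{x/2}\big)\Big)e^{-x^2}.\tag{2}$$

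For $x>0$ the hyperbolic cosine equals $\cos(\kappa\operatorname{arccosh}e^{x/2})$. Thus $F$ is at most $2$ to the right of the origin, while it grows like a power of $\Lambda$ at points to the left. It is also close to a short linear combination of sigmoids (Lemma 4). The server can therefore simulate a sharp threshold test using soft predictions. Appendix A.3 specifies the parameters.

**Algorithm 1.** *Input:* a gap $g$, finite sets $W$ of directions and $\mathcal T$ of thresholds, and a level $\Gamma$. Let $j_0$ be a class of smallest effective size.

1. The server broadcasts the heads needed to approximate $F(\langle w,h\rangle-t)$ for all $w\in W$ and $t\in\mathcal T$.
2. Clients return noisy class-wise sums of soft predictions, which the server aggregates by (1).
3. For $j\ne j_0$ and $w\in W$, the server finds the largest $t=t_j(w)\in\mathcal T$ at which its estimate of $\int F(\langle w,h\rangle-t)\,d\hat P_j$ is at most $\Gamma$.
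4. It forms $S_j=\{h\in\mathcal B:\langle w,h\rangle\ge t_j(w)-g\text{ for all }w\in W\}$.
5. The output assigns $h$ to the first $j\ne j_0$ with $h\in S_j$, and to $j_0$ if there is none.

### 3.5 Error Analysis

Fix $\gamma,T,\rho,\delta>0$. All protocols below have budget $\rho$, and all instances are $\gamma$-separated. Proofs are in Appendix A.

**Theorem 1 (Optimal exponent).** Let $M\ge1$ be the second smallest of $M_1,\dots,M_n$.

(a) There are $B_0,c,C>0$, depending only on $n,\gamma,T,\delta$, such that for $B\ge B_0$ every protocol has an instance on which

$$\mathbb E\operatorname{err}\ge c\,(e^{C\rho}M)^{-\alpha(\gamma/T)-\delta}.$$

(b) For every $B$, a one-round protocol that uses only soft predictions satisfies, on every instance,

$$\mathbb E\operatorname{err}\le C'M^{-\alpha(\gamma/T)+\delta},$$

where $C'$ depends only on $n,d,B,\gamma,T,\rho,\delta$.

The output of Algorithm 1 is not linear. Requiring a linear classifier, as in the last layer of FedHKD, has a further cost.

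**Theorem 2 (Linear global models).** Let $n=2$ and $M_1=M_2=M\ge1$. Put $k=\lceil d/2\rceil$ and $\alpha_d=\alpha\big(\frac{k\gamma}{(2k-1)T}\big)$.

(a) There are $B_0,c,C>0$, depending only on $d,\gamma,T,\delta$, such that for $B\ge B_0$ every protocol with linear output has an instance on which $\mathbb E\operatorname{err}\ge c\,(e^{C\rho}M)^{-\alpha_d-\delta}$.

(b) For every $B$, a one-round protocol that uses only hyper-knowledge and has linear output satisfies $\mathbb E\operatorname{err}\le C'M^{-\alpha_d+\delta}$ on every instance. Here $C'$ depends only on $d,B,\gamma,T,\rho,\delta$.

These one-round protocols use a number of heads exponential in $d$. Interaction and gradient queries avoid this.

**Theorem 3 (An efficient protocol).** Let $n=2$ and $M_1,M_2\ge M\ge d$. There is a polynomial-time protocol with linear output such that, on every instance,

$$\mathbb E\operatorname{err}\le C'(M/d)^{-\alpha(\gamma/2T)+\delta}.$$

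Both $C'$ and the number of rounds depend only on $B,\gamma,T,\rho,\delta$. Time counts arithmetic operations and evaluations of elementary functions.

Since $\alpha_d\to\alpha(\gamma/2T)$, Theorem 2(a) shows that no larger exponent holds for linear outputs for all $d$ and $B$.

## 4 Discussion

### 4.1 Performance Analysis

Table 1 evaluates the exponents for two classes. The confidence $1/(1+e^{-\gamma/T})$ is the probability of the true label that an admissible head can guarantee at every point.

*Table 1: Optimal exponents, computed from Theorems 1 and 2.*

| $\gamma/T$ | Confidence | Any output | Linear output, $d\to\infty$ |
|---|---|---|---|
| 0.1 | 0.525 | 0.280 | 0.200 |
| 1 | 0.731 | 0.760 | 0.585 |
| 3 | 0.953 | 0.968 | 0.857 |

**Effect of temperature.** The exponent is positive at every temperature, so predictions that are barely more confident than chance suffice for consistency. For $T\gg\gamma$ it is asymptotic to $\frac2\pi\sqrt{2\gamma/T}$. Restricting to linear outputs in high dimension then divides it by about $\sqrt2$.

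**Effect of class heterogeneity.** A class with $N$ records spread evenly over $m$ clients has $M_j=N/\sqrt m$. If one client holds them all, then $M_j=N$. Concentrating classes at few clients therefore improves the optimal rate. Theorem 1 also bears on rules that withhold rare classes, such as the sharing threshold of FedHKD. With unrestricted output, one class can be withheld from all messages while the error still vanishes at the stated rate. Withholding two forces constant worst-case error.

### 4.2 Privacy Analysis

Every query has norm at most $2$. By composition, Definition 1 gives $8\rho$-zero-concentrated differential privacy against replacing a record within its class (Bun and Steinke, 2016; Feldman and Zrnic, 2021).

The lower bounds use the queries only through Lemma 2, a bound on their holomorphic extensions. They remain valid, with different constants, if clients also share moments of $h/B$ up to any fixed order. They do not cover messages sent without noise, trainable extractors, or non-analytic operations such as clipping and hard predictions. Hard predictions do break the barrier, as the remark after the proof of Theorem 1(b) shows.

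## 5 Conclusion

For a fixed extractor and bounded heads, the ratio of margin to temperature determines the optimal error exponent of Gaussian-noised hyper-knowledge, in the limit of a large representation ball. One round of mean soft predictions attains this exponent, and prototypes, gradients and further rounds cannot raise it. We have not determined the exponent for a fixed small radius $B$.

## A Appendix

### A.1 Lemmas for the Lower Bounds

Fix $0<\theta<T$ and $0<g<L$. Define

$$\Omega=\{z\in\mathbb C:|\operatorname{Re}z|\le L,\ |\operatorname{Im}z|\le\pi\theta\},\qquad\beta=\alpha(g/2\theta)+2e^{-L/2\theta},$$

and assume $\beta<1$. Let $\mathcal H$ be the real vector space of functions that are continuous on $\Omega$, holomorphic inside, and real on the real axis. Write $\|f\|_E=\max_E|f|$.

**Lemma 1 (Hiding an atom).** For $0<\tau\le1$ there are probability measures $A$ on $\{0\}\cup[g,L]$ and $A'$ on $[g,L]$, each with mass at least $1/2$ at $L$, such that $A(\{0\})=\tau^\beta/4$ and

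$$\Big|\int f\,d(A-A')\Big|\le\tau\|f\|_\Omega\qquad(f\in\mathcal H).$$

*Proof.* Rescale so that $\theta=1$. Put $\zeta=e^{(z-g)/2}$ and $U(z)=\frac2\pi\operatorname{Re}\arcsin\zeta$. This function is continuous on $\Omega$ and harmonic inside $\Omega$ away from $[g,L]$.

Write $\zeta=\sin(u+iv)=\sin u\cosh v+i\cos u\sinh v$ with $0\le u\le\pi/2$, so that $U=2u/\pi$. Then $\operatorname{Re}\zeta\ge\sin u\ge U$, and $|\arg\zeta|\le\pi/2-u$. Hence

$$U\le e^{(\operatorname{Re}z-g)/2},\qquad U\le1-|\operatorname{Im}z|/\pi\le\cos(\operatorname{Im}z/2).$$

Set $V=U-\operatorname{Re}e^{(z-L)/2}-e^{-L/2}$. The first inequality gives $V\le0$ on the left side of $\Omega$, and the second gives $V\le0$ on the other three sides. Also $V\le1$ everywhere, and $V(0)=1-\beta$.

Suppose $\|f\|_\Omega=1$, and let $\mu=\|f\|_{[g,L]}\in(0,1]$. The function $\log|f|-V\log\mu$ is subharmonic away from $[g,L]$, and nonpositive on $\partial\Omega\cup[g,L]$. The maximum principle gives $|f(0)|\le\mu^{1-\beta}$. By homogeneity and the weighted AM–GM inequality, every $f\in\mathcal H$ satisfies

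$$|f(0)|\le\|f\|_{[g,L]}^{1-\beta}\|f\|_\Omega^\beta\le\tau^{-\beta}\|f\|_{[g,L]}+\tau^{1-\beta}\|f\|_\Omega.$$

Apply the Hahn–Banach theorem to the subspace $\{(f|_{[g,L]},f)\}$ of $C[g,L]\oplus\mathcal H$, with the norm on the right. It gives a signed measure $\nu_0$ on $[g,L]$ with total variation $\|\nu_0\|\le\tau^{-\beta}$ and

$$\Big|f(0)-\int f\,d\nu_0\Big|\le\tau^{1-\beta}\|f\|_\Omega.$$

Taking $f=1$ shows that the total mass of $\nu_0$ is within $\tau^{1-\beta}$ of one. Correct it by an atom at $L$. The resulting measure $\nu=\nu_+-\nu_-$ has total mass one, satisfies $\|\nu\|\le2\tau^{-\beta}$, and obeys the last display with an extra factor $2$. With $\varepsilon=\tau^\beta/4$, take

$$A=\varepsilon(\delta_0+\nu_-)+(1-\varepsilon\|\nu_+\|)\delta_L,\qquad A'=\varepsilon\nu_++(1-\varepsilon\|\nu_+\|)\delta_L.$$

Both have mass one, $\varepsilon\|\nu_+\|\le1/2$, and $A-A'=\varepsilon(\delta_0-\nu)$. ∎

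For the next two lemmas, fix a line $x\mapsto a+xv$ with $\|v\|=1$, and assume $B\ge\max\{\|a\|+L,\pi T\}$.

**Lemma 2 (Bounded continuation).** For every query $\varphi$ and label $y$, the map $z\mapsto\varphi(a+zv,y)$ is holomorphic near $\Omega$. Its norm on $\Omega$ is at most $D=\sqrt5\,(1+\sec(\pi\theta/2T))$.

*Proof.* The exponentials in the softmax have arguments $\operatorname{Im}z\,\langle w_l,v\rangle/T$. By admissibility, these lie in an interval of length $\pi\theta/T<\pi$. The modulus of their sum is thus at least $\cos(\pi\theta/2T)$ times the sum of their moduli. Hence $\|q\|\le\sec(\pi\theta/2T)$. Finally, $\|a+zv\|/B\le2$. ∎

**Lemma 3 (Indistinguishability).** Place the measures of Lemma 1 on the line. Suppose two instances differ only in class $j$, whose laws are $\lambda A+(1-\lambda)P$ and $\lambda A'+(1-\lambda)P$ for some law $P$ and $\lambda\in[0,1]$. For every protocol, the two transcript laws are at total variation distance at most $e^{2D^2\rho}M_j\tau$.

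*Proof.* Condition on the public randomness, and pad the messages with pure noise to a common dimension. Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. This metric dominates total variation, and $H^2$ is jointly convex.

*One record.* Fix all records except one of class $j$. Let $p_x$ be the transcript density when that record equals $a+xv$. Given a transcript, define

$$\Delta_r(z)=\frac{\varphi_r(a+zv,j)-\varphi_r(a+Lv,j)}{\sigma_r}$$

if message $r$ uses the record, and $\Delta_r(z)=0$ otherwise. Lemma 2 and the budget give $\sum_r\|\Delta_r(z)\|^2\le4D^2\rho$ on $\Omega$.

Let $\xi_r$ be the standardized noise under $p_L$. With the bilinear dot product, put

$$\mathcal L_z=\exp\sum_r\Big(\xi_r\cdot\Delta_r(z)-\tfrac12\Delta_r(z)\cdot\Delta_r(z)\Big).$$

For real $x$ we have $\mathcal L_x=p_x/p_L$. For complex $z$,

$$|\mathcal L_z|^2=\exp\sum_r\Big(2\xi_r\cdot\operatorname{Re}\Delta_r-2\|\operatorname{Re}\Delta_r\|^2\Big)\cdot\exp\sum_r\|\Delta_r\|^2.$$

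Each $\Delta_r$ is determined by earlier messages, so the first factor has mean one under $p_L$. Therefore $\|\mathcal L_z\|_{L^2(p_L)}\le e^{2D^2\rho}$.

Let $G$ be a real unit vector in $L^2(p_L)$. The function $z\mapsto\mathbb E_{p_L}[G\mathcal L_z]$ is continuous by uniform integrability, and holomorphic by the theorems of Fubini and Morera. It belongs to $\mathcal H$ and is bounded by $e^{2D^2\rho}$. Apply Lemma 1 and take the supremum over $G$ to get

$$\Big\|\int\mathcal L_x\,d(A-A')(x)\Big\|_{L^2(p_L)}\le\tau':=e^{2D^2\rho}\tau.$$

The mixtures $p_A=\int p_x\,dA$ and $p_{A'}=\int p_x\,dA'$ satisfy $p_A+p_{A'}\ge p_L$. Hence

$$H^2(p_A,p_{A'})\le\int\frac{(p_A-p_{A'})^2}{p_A+p_{A'}}\le\int\frac{(p_A-p_{A'})^2}{p_L}\le\tau'^2.$$

By convexity, switching one record between the two class laws moves the transcript law by at most $\tau'$ in $H$, whatever the laws of the other records.

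*All clients.* For $u\in\{0,1\}^m$, let $p^u$ be the transcript density when client $i$ draws from the instance indexed by $u_i$. Let $u^{(i)}$ be $u$ with bit $i$ flipped, and let $\bar u$ be its complement. The triangle inequality gives $H(p^u,p^{u^{(i)}})\le N_i^j\tau'$.

Each message uses one client's data, and clients' data are independent. At each transcript, $p^u$ is therefore a product of $m$ factors, of which the $i$th depends on $u$ only through $u_i$. It follows that $p^up^{\bar u}$, and hence $H(p^u,p^{\bar u})$, does not depend on $u$.

Let $c_S\in L^2$ be the Fourier–Walsh coefficients of $u\mapsto\sqrt{p^u}$. For uniform $u$, Parseval's identity gives the inequality of Enflo (1969):

$$\mathbb E\,H^2(p^u,p^{\bar u})=4\sum_{|S|\text{ odd}}\|c_S\|^2\le4\sum_S|S|\,\|c_S\|^2=\sum_i\mathbb E\,H^2(p^u,p^{u^{(i)}}).$$

The left side is the squared distance between the two transcript laws. The right side is at most $M_j^2\tau'^2$. ∎

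### A.2 Proofs of Theorems 1(a) and 2(a)

Take $k=1$ for Theorem 1 and $k=\lceil d/2\rceil$ for Theorem 2. Relabel the classes so that $M_1,M_2\le M$. Put $\alpha_*=\alpha\big(\frac{k\gamma}{(2k-1)T}\big)$. We may decrease $\delta$, so assume $\alpha_*+\delta<1$.

Choose $\gamma'>\gamma$ and set $s=\gamma'/(2k-1)$ and $g=2ks$. Taking $\gamma'$ close to $\gamma$, $\theta$ close to $T$ and $L$ large ensures $\beta\le\alpha_*+\delta$. Apply Lemma 1 with $\tau=(4ke^{2D^2\rho}M)^{-1}$.

*The instances.* Inside $e_1^\perp$, choose two orthogonal subspaces of dimension $k-1$. Let $a_1,\dots,a_k$ be the vertices of a regular simplex in the first, and $a_{k+1},\dots,a_{2k}$ those of one in the second. Both simplices are centered at the origin and have radius $R$. When $k=1$, set $a_1=a_2=0$ and $R=0$.

Put $y_l=1$ for $l\le k$ and $y_l=-1$ otherwise. Line $l$ is $x\mapsto a_l+y_lxe_1$. Class 1 gives mass $1/k$ to each line with $y_l=1$, and class 2 to each remaining line.

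- In instance $0$, every line carries $A'$.
- In instance $i\in\{1,\dots,2k\}$, line $i$ carries $A$ and the others carry $A'$.

For Theorem 1, any further class $j\ge3$ is a point mass at $(L+2\gamma(j-2))e_1$. Set $B_0=R+L+2n\gamma+\pi T$.

*Separation.* Prescribed values at $a_1,\dots,a_{2k}$ extend to an affine function on $e_1^\perp$ exactly when their averages over the two simplices agree. Since $\gamma'-(2k-1)s=0$, there is an affine $\chi_i$ with

$$y_i\chi_i(a_i)=\gamma',\qquad y_l\chi_i(a_l)=-s\quad(l\ne i).$$

Its gradient can be taken to be $O(1/R)$, and to be zero if $k=1$.

Define $f_i(xe_1+a)=x+\chi_i(a)$ for $a\in e_1^\perp$. On line $i$ we have $y_if_i\ge\gamma'$ for $x\ge0$. On any other line $l$ we have $y_lf_i\ge g-s=\gamma'$ for $x\ge g$. For $k\ge2$, choose $R$ so large that $\|\nabla f_i\|\le\gamma'/\gamma$ for all $i$. Then $f_i$ shows that classes 1 and 2 are at distance at least $2\gamma$, both in instance $i$ and in instance $0$. Any further classes are separated by construction.

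*The error.* Give $a_i$ the label of its line. Every allowed output mislabels some $a_i$. For Theorem 1 this holds because $a_1=a_2$. For Theorem 2 it holds because the two decision regions are convex and disjoint, while the simplices have the same center.

Some $a_i$ is therefore mislabeled with probability at least $1/(2k)$ under instance $0$. By Lemma 3, it is mislabeled with probability at least $1/(4k)$ under instance $i$. In that instance, $a_i$ carries mass $\tau^\beta/(4k)$ within its class. Hence

$$\mathbb E\operatorname{err}\ge\frac{\tau^\beta}{16nk^2}\ge c\,(e^{2D^2\rho}M)^{-\alpha_*-\delta}.\qquad∎$$

### A.3 Lemmas for the Upper Bounds

Rescale so that $T=1$, and write $\psi(x)=1/(1+e^{-x})$.

**Lemma 4 (Sharpening soft predictions).** The function $F$ in (2) is nonnegative on $\mathbb R$ and at most $2$ on $[0,\infty)$. For $x\le-g<0$,

$$F(x)\ge\tfrac12\Lambda^{\alpha(g/2)}e^{-x^2}.$$

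If $\Lambda$ exceeds an absolute constant, there are $J\le3\log^2\Lambda$ explicit real pairs $(c_\iota,b_\iota)$ such that

$$\sum_\iota|c_\iota|=O(\Lambda),\qquad\sup_{x\in\mathbb R}\Big|F(x)-\sum_\iota c_\iota\psi(b_\iota-x)\Big|\le\tfrac12.$$

*Proof.* The inequalities for $F$ follow directly from (2).

The boundary values of $\arccos\zeta$ on the two sides of $[1,\infty)$ differ by a sign. Since $\cosh$ is even, $\cosh(\kappa\arccos\zeta)$ is holomorphic off $(-\infty,-1]$. Its modulus is at most $e^{\kappa\operatorname{Re}\arccos\zeta}$. This is at most $\Lambda$ when $\operatorname{Re}\zeta\ge0$, and at most $\Lambda^2$ always. Thus $F$ is holomorphic for $|\operatorname{Im}z|<2\pi$, and

$$|F(z)|\,e^{(\operatorname{Re}z)^2}=\begin{cases}O(\Lambda),&|\operatorname{Im}z|\le\pi,\\O(\Lambda^2),&|\operatorname{Im}z|\le3\pi/2.\end{cases}$$

For real $x$, integrate $F(z)/(1-e^{x-z})$ around the strip $|\operatorname{Im}z|\le\pi$. The only pole is at $x$, with residue $F(x)$. Therefore

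$$F(x)=\int_{\mathbb R}c(b)\psi(b-x)\,db,\qquad c(b)=\frac{F(b-i\pi)-F(b+i\pi)}{2\pi i}.$$

For real $b$, the value $c(b)$ is real and is $O(\Lambda e^{-b^2})$.

We use Theorem 5.1 of Trefethen and Weideman (2014). It concerns a function holomorphic in $|\operatorname{Im}b|<a$ that decays uniformly there and has $L^1$ norm at most $Q$ on each horizontal line. The trapezoidal rule with step $\ell$ then has error at most $2Q/(e^{2\pi a/\ell}-1)$.

Take $a=\pi/2$. In this strip $|\psi(b-x)|\le1$, so $Q=O(\Lambda^2)$ uniformly in $x$. With $\ell=1/\log\Lambda$, the error is $O(\Lambda^{2-\pi^2})$. Dropping the nodes with $|b|>\log\Lambda$ adds $O(\Lambda e^{-\log^2\Lambda})$. The remaining nodes $b_\iota$, with $c_\iota=\ell\,c(b_\iota)$, have the stated properties. ∎

**Parameters.** Fix $g,\eta>0$ and $\delta_0\in(0,1)$, and consider classes with $M_j\ge M$. Set

$$\Lambda=(M/d)^{1-\delta_0},\quad G=2B+2\eta,\quad\Gamma=3+4B/\eta,\quad\mathcal T=\eta\mathbb Z\cap[-B-\eta,\,B+g+2\eta].$$

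Let $W$ be the set of points of $\frac{\eta}{G\sqrt d}\mathbb Z^d$ in the closed unit ball. Rounding coordinates toward zero moves any point of that ball into $W$, by a distance of at most $\eta/G$. A volume comparison gives $\log|W|=O(d)$.

A protocol will examine at most $J_0$ directions in $W$ per class, possibly adaptively. Constants below may depend on $n,B,g,\eta,\delta_0,\rho,J_0$, but not otherwise on $d$. We assume that $M/d$ exceeds such a constant, since the upper bounds are otherwise trivial.

**Estimates.** For an examined direction $w$ and $t\in\mathcal T$, define

$$\Phi_0(t)=\int F(\langle w,h\rangle-t)\,d\hat P_j,\qquad\Phi_1(t)=\int\frac hB\,F(\langle w,h\rangle-t)\,d\hat P_j.$$

Choose $l\ne j$. Take the head with $w_l=-w$, $b_l=b_\iota+t+\log(n-1)$, and all other parameters zero. It is admissible, and $q(h)_l=\psi(b_\iota+t-\langle w,h\rangle)$. On class $j$, row $l$ of its gradient query is $q(h)_l\,(h/B,1)$.

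Lemma 4 and (1) thus give estimates $\hat\Phi_0$ from soft predictions and $\hat\Phi_1$ from gradients, each with bias at most $1/2$. Gradients are requested only for Theorem 3. The noise level $\sigma^2=(2J_0|\mathcal T|J+1)/\rho$ respects the budget and leaves room for one prototype query.

Given the data and the past, the noise in each estimate is Gaussian with mean squared norm

$$O(d\Lambda^2\log^2\Lambda/M^2)=O\big((M/d)^{-\delta_0}\big).$$

By Gaussian concentration, all estimates have error at most $1$, except with probability $O(d/M)$.

For a fixed halfspace $E$, the variable $M_j\hat P_j(E)$ is a sum of independent variables in $[0,1]$. The Chernoff bound gives $\Pr(\hat P_j(E)\le P_j(E)/2)\le e^{-MP_j(E)/8}$. Take a union bound over the halfspaces $\{\langle w,h\rangle\le t-g\}$ with $w\in W$ and $t\in\mathcal T$. Except with probability $O(d/M)$, they all satisfy

$$P_j(E)\le2\hat P_j(E)+O\Big(\frac{d+\log(M/d)}M\Big)\le2\hat P_j(E)+O(1/\Lambda).\tag{3}$$

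We work on these two events. Their complements contribute $O(d/M)$ to the expected error, and the protocol may return any linear classifier if one of its steps is undefined.

**Lemma 5 (One direction).** Let $t_j(w)$ be the largest $t\in\mathcal T$ with $\hat\Phi_0(t)\le\Gamma$. Put $t'=t_j(w)+\eta$ and $x_j(w)=B\hat\Phi_1(t')/\hat\Phi_0(t')$. These are well defined, and:

(a) $t_j(w)\ge\min_{h\in K_j}\langle w,h\rangle-\eta$;

(b) $P_j(\langle w,h\rangle\le t_j(w)-g)=O(\Lambda^{-\alpha(g/2)})$;

(c) $\operatorname{dist}(x_j(w),K_j)\le\eta$ and $\langle w,x_j(w)\rangle\le t_j(w)+3\eta$.

*Proof.* If $t\le\min_{K_j}\langle w,h\rangle$, then $\Phi_0(t)\le2$ and $\hat\Phi_0(t)\le\Gamma$. This proves (a).

All arguments of $F$ lie in a fixed bounded interval. Lemma 4 therefore gives a constant $c>0$ with

$$\Phi_0(t)\ge c\Lambda^{\alpha(g/2)}\hat P_j(\langle w,h\rangle\le t-g).$$

Since $\Phi_0(t_j(w))\le\Gamma+1$, inequality (3) proves (b). For large $\Lambda$, the same display forces $t_j(w)<B+g$. Hence $t'\in\mathcal T$ and $\hat\Phi_0(t')>\Gamma$.

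The point $x^\circ=B\Phi_1(t')/\Phi_0(t')$ is a weighted mean of records, so it lies in $K_j$. Since $\|\Phi_1\|\le\Phi_0$, we have $\|x_j(w)-x^\circ\|\le2B/\Gamma\le\eta$. Finally, $F\le2$ wherever $\langle w,h\rangle\ge t'$, and $t'\ge-B$. Thus

$$\langle w,x^\circ\rangle-t'\le\frac{4B}{\Gamma-1}\le\eta,$$

which proves (c). ∎

**Lemma 6 (Enclosing a class).** Suppose all of $W$ is examined, so that constants may depend on $d$. The set $S_j$ of Algorithm 1 satisfies $P_j(S_j^c)=O(\Lambda^{-\alpha(g/2)})$, and each of its points is within distance $g+2\eta$ of $K_j$.

*Proof.* The first claim follows from Lemma 5(b) by a union bound.

Let $h\in S_j$ be at distance $\Delta>0$ from $K_j$. Some unit vector $w_0$ satisfies $\langle w_0,x-h\rangle\ge\Delta$ for all $x\in K_j$. Its rounding $w\in W$ satisfies $\langle w,x-h\rangle\ge\Delta-\eta$. By Lemma 5(a) and the definition of $S_j$, we also have $\min_{x\in K_j}\langle w,x-h\rangle\le g+\eta$. Hence $\Delta\le g+2\eta$. ∎

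### A.4 Proofs of the Upper Bounds

**Proof of Theorem 1(b).** Choose $g+2\eta<2\gamma$, with $g$ close enough to $2\gamma$ and $\delta_0$ small enough that $(1-\delta_0)\alpha(g/2)\ge\alpha(\gamma)-\delta$. Every class $j\ne j_0$ has $M_j\ge M$. By Lemma 6, its set $S_j$ meets no other hull $K_l$. Algorithm 1 therefore makes no errors on class $j_0$, and errs on a class $j\ne j_0$ only outside $S_j$. Lemma 6 bounds this probability. ∎

*Remark.* Suppose hard predictions are allowed. Replace $F$ by $\Lambda\cdot\mathbf 1\{x<0\}$, which costs one query. Lemmas 5(a), 5(b) and 6 then hold with $1$ in place of $\alpha(g/2)$, and the same proof gives error $O(M^{-1+\delta})$.

**Proof of Theorem 2(b).** Choose $0<s<\gamma/(2k-1)$ and $g+2\eta=\gamma+s$. Taking $s$ close to its upper limit and $\eta,\delta_0$ small gives $(1-\delta_0)\alpha(g/2)\ge\alpha_d-\delta$.

Construct both $S_1$ and $S_2$. In the same round, obtain an estimate $v$ of $\int h\,d\hat P_1-\int h\,d\hat P_2$. Its error is at most $\gamma$, except with probability $O(1/M)$. Let $\mathcal F$ be the set of affine functions $f$ such that

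$$\|\nabla f\|\le1,\qquad\langle\nabla f,v\rangle\ge0,\qquad f\ge-s\text{ on }S_1,\qquad f\le s\text{ on }S_2.$$

Separation gives an affine $f^*$ with unit gradient such that $f^*\ge\gamma$ on $K_1$ and $f^*\le-\gamma$ on $K_2$. Then $\langle\nabla f^*,v\rangle\ge\gamma$, so $v\ne0$. Lemma 6 shows that $f^*\in\mathcal F$. Define

$$X_1=\{h\in S_1:\max_{f\in\mathcal F}f(h)\ge\gamma\},\qquad X_2=\{h\in S_2:\min_{f\in\mathcal F}f(h)\le-\gamma\}.$$

The sets $S_1,S_2$ are compact and, for large $M$, nonempty. Hence $\mathcal F$, $X_1$ and $X_2$ are compact. Moreover, $X_j\supseteq S_j\cap K_j$. By Lemma 6, a hyperplane that strictly separates $X_1$ from $X_2$ has the required error. It remains to show that their convex hulls are disjoint, which we do by a variant of the argument of Kirchberger (1903).

Suppose finitely many points $x_\iota\in X_1$ and $x'_\iota\in X_2$ have a common convex combination. Among probability vectors $\lambda,\mu$ satisfying

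$$\sum\mu_\iota x'_\iota-\sum\lambda_\iota x_\iota=tv\quad\text{for some }t\in\mathbb R,$$

maximize $t$. The maximum is nonnegative. The feasible pairs $(\lambda,\mu)$ form a polytope defined by nonnegativity and $(d-1)+2$ equations. An optimal vertex therefore has at most $d+1$ nonzero weights.

One of $\lambda,\mu$ has at most $\lfloor(d+1)/2\rfloor=k$ nonzero weights. By symmetry, assume $\lambda_1\ge1/k$. Choose $f\in\mathcal F$ with $f(x_1)\ge\gamma$. Then

$$0\ge-t\langle\nabla f,v\rangle=\sum\lambda_\iota f(x_\iota)-\sum\mu_\iota f(x'_\iota)\ge\lambda_1(\gamma+s)-2s\ge\frac{\gamma-(2k-1)s}{k}>0,$$

a contradiction. ∎

**Proof of Theorem 3.** Set $g=\gamma-5\eta$, with $\eta,\delta_0$ so small that $g>0$ and $(1-\delta_0)\alpha(g/2)\ge\alpha(\gamma/2)-\delta$. We run a projected perceptron for at most $J_0=\lfloor G^2/\eta^2\rfloor+1$ rounds, starting from $u=0$.

In each round, round $u$ toward zero to obtain $w\in W$. Examine $w$ for class 1 and $-w$ for class 2. Write $t_1=t_1(w)$ and $t_2=t_2(-w)$.

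If $t_1+t_2\ge2g$, stop and predict class 1 exactly when $\langle w,h\rangle>t_1-g$. An error on class 1 has $\langle w,h\rangle\le t_1-g$, and an error on class 2 has $\langle-w,h\rangle<t_2-g$. Lemma 5(b) gives the required bound.

Otherwise, put $z=x_1(w)-x_2(-w)$, and replace $u$ by the projection of $u+\eta z/G^2$ onto the unit ball. Let $w^*=\nabla f^*$, with $f^*$ as in the preceding proof. Lemma 5(c) gives

$$\|z\|\le G,\qquad\langle w^*,z\rangle\ge2\gamma-2\eta,\qquad\langle u,z\rangle\le\langle w,z\rangle+\eta\le2g+7\eta.$$

Hence $\langle w^*-u,z\rangle\ge\eta$, and the update decreases $\|u-w^*\|^2$ by at least $\eta^2/G^2$. This quantity starts at $1$, so the protocol stops within $J_0$ rounds.

The number $J_0$ does not depend on $d$, so neither do the constants. Each round uses $O(\log^2\Lambda)$ explicit heads, and $W$ is never enumerated. The protocol therefore runs in polynomial time. ∎
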